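\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Emb{\mathbf{E}}
\def\w{\mathbf{w}}
\def\s{\mathbf{s}}
\def\g{\mathbf{g}}
\def\opt{\mathrm{opt}}
\def\rand{\mathrm{rand}}
\def\err{\mathrm{err}}
\newcommand{\thm}[1]{\medskip\noindent\textbf{(Theorem #1)}}
\newcommand{\prf}{\smallskip\noindent\emph{Proof}: }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{An Inductive Gap That Does Not Close:\\
Learning Greater-Than with a Fully Trained, Bias-Free Linear Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show how far the learning curves of GenEFT can be improved for one of its test cases: learning a total order on $n$ elements from $m$ random noiseless comparisons, where $n\ll m\ll n^2$. We first prove that the smallest possible test cross-entropy is $(1+o(1))\,n/m$ nats, and that the smallest possible test error is $(c+o(1))\,n/m$ for a constant $0.392\le c\le 1/2$. We then study a bias-free linear decoder acting on the difference of two embeddings, trained for infinite time by gradient flow on the unregularized cross-entropy. For every embedding dimension, all learning rates and almost every initialization, its error is at least $0.679\,n/m$ with high probability. This is worse than a uniformly random order consistent with the data, whose expected error is at most $(2/3+o(1))\,n/m$. The gap arises because training packs the representations into layers, which advance as a traveling front.
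\end{abstract}

\maketitle

\section{Introduction}

A model that generalizes poorly may lack data, or it may be making poor use of the data that it has. To tell these apart, one needs both the best learning curve that the data allow and the curve that training produces. When the two have the same rate of decay, the comparison is decided by their leading constants.

Baek, Liu and Tegmark~\cite{geneft} make this comparison for autoencoders that learn binary relations. Their framework, GenEFT, approximates the best curve through the description length of the relation, and calls the architecture-dependent delay of a trained network its \emph{inductive gap}. For the greater-than relation, they find the smallest gap when the decoder has no hidden layer and receives the difference of two embeddings. Once its bias is removed, this decoder can only express orders, so it has no structural property left to learn. It is natural to ask whether the gap then disappears.

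Existing theory does not answer this question. Total orders on $n$ elements have VC dimension $n-1$~\cite{radinsky}, so error $(n-1)/(m+1)$ is attainable from $m$ samples~\cite{hlw}. For comparisons with a fixed noise level, the minimax error has order $n/m$, up to constant factors~\cite{mao}. Amari~\cite{amari} derived the law ``cross-entropy equals parameters over samples'' for regular noiseless models of fixed dimension, whereas here the dimension grows and $m/n$ may diverge arbitrarily slowly. The orders consistent with random comparisons have been counted when a fixed fraction of pairs is observed~\cite{abbj}, and studied by belief propagation when the data are sparse~\cite{cantwell}. The closest analogue of our results is the theory of the perceptron with isotropic inputs, where the maximum-margin classifier is worse than the optimal one but better than a random consistent one~\cite{opper,engel,aubin}.

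In this paper, we prove that the gap persists for greater-than, and that the last of these comparisons is reversed. Throughout, the comparisons are noiseless and uniformly sampled, and $n\ll m\ll n^2$. Table~\ref{tab:summary} collects the results.

For the \emph{statics}, we derive an exact sum rule on a random tree. It gives the optimal cross-entropy, $(1+o(1))\,n/m$. Together with log-concavity, it also halves the VC bound on the error and gives a lower bound within a factor $1.28$ of the result.

For the \emph{dynamics}, we consider the bias-free linear decoder in the infinite-time limit of unregularized gradient flow. We show that its scores round to longest-path lengths in the training graph, and we count the pairs that these lengths misorder. The optimal learner turns out to beat this network using only $74\%$ as much data, whatever the encoder and decoder learning rates are.

Section~\ref{sec:problem} defines the task and the learners. Sections~\ref{sec:statics} and~\ref{sec:dynamics} treat the statics and the dynamics, with main results in Theorems 2 and 5, and Section~\ref{sec:conclusion} concludes. Three supporting derivations are in the appendices.

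\begin{table}[ht]
\caption{Asymptotic coefficient of $n/m$ in the test loss. The last column gives the approximate known values for a perceptron with $n$ isotropic inputs and large $m/n$~\cite{opper,engel,aubin}.}
\label{tab:summary}
\begin{tabular}{llcc}
\textbf{Learner} & \textbf{Loss} & \textbf{Greater-than} & \textbf{Perceptron}\\ \hline
Optimal & cross-entropy & $1$ & \\
Optimal & error & $[0.392,\ 1/2]$ & $0.44$\\
Random consistent hypothesis & error & $[0.588,\ 2/3]$ & $0.62$\\
Limit of gradient flow (maximum margin) & error & $[0.679,\ 1]$ & $0.50$
\end{tabular}
\end{table}

\section{Problem Formulation}
\label{sec:problem}

\textbf{Dataset:} A set of $n$ elements carries a uniformly random total order $\prec$. The training set consists of $m$ independent uniform ordered pairs $(u,v)$ with $u\ne v$, each labeled by $\one[u\prec v]$. We draw each sample as an edge $i\to j$ from its smaller to its larger element. The test pair is another independent uniform pair, so that, as in~\cite{geneft}, performance is measured over the whole relation. Logarithms are natural, and limits in $n$ are taken with
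\begin{equation}\label{eq:regime}
m/n\to\infty,\qquad m/n^2\to0 .
\end{equation}
In an acyclic graph, the \emph{layer} $h_j$ of a vertex $j$ is the number of vertices on the longest directed path that ends at $j$.

\textbf{Reference Learners:} Let $q$ be the posterior probability that the test label is $1$. We write $R_\phi(m)=\E\,\phi(q)$, where $\phi$ is one of
\[
H(q)=-q\ln q-(1-q)\ln(1-q),\qquad \phi_\opt(q)=\min(q,1-q),\qquad \phi_\rand(q)=2q(1-q).
\]
Then $R_H$ and $R_\opt$ are the least expected cross-entropy and the least expected error of any learner. By symmetry, they are also the minimax values over all orders. The posterior is uniform on the orders consistent with the data, so $R_\rand$ is the expected error of a random consistent order. All three functions are concave, so additional information can only decrease $\E\,\phi(q)$.

\textbf{Model Architecture:} The embeddings are the rows of $\Emb\in\R^{n\times k}$, and the decoder is a vector $\w\in\R^k$. They define scores $\s=\Emb\w$, and the predicted probability of $u\prec v$ is the sigmoid of $s_v-s_u$. This is mode 2 of~\cite{geneft}, with no hidden layer and with the bias removed. Training follows
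\begin{equation}\label{eq:flow}
\frac{d\Emb}{dt}=-\eta_{\rm enc}\frac{\partial\ell}{\partial\Emb},\qquad
\frac{d\w}{dt}=-\eta_{\rm dec}\frac{\partial\ell}{\partial\w},\qquad
\ell=\sum_{i\to j}\ln\big(1+e^{-(s_j-s_i)}\big).
\end{equation}
We write $\err(\s)$ for the fraction of pairs that the scores misorder. Ties may be resolved in any way.

\section{Optimal Learning Curve for Greater-Than}
\label{sec:statics}

In this section, we find the three reference curves. We give the learner weak hints that make the problem local, analyze the local problem, and then show that the hints are worth a negligible amount of data. Weak side information and comparison with a tree are standard tools in sparse inference~\cite{montanari}. The step specific to our problem is the sum rule in Theorem 1.

\textbf{Effective Theory: A Tree of Nearby Elements.} Put $d=2m/n$, and generate the order from independent uniform positions $x_u\in[0,d]$. Fix $K\ge1$. The \emph{hint} for $u$ is $y_u=x_u-X_u$, where the offsets $X_u$ are independent and uniform on $[-K,K]$. Let $R^K_\phi$ be the analogue of $R_\phi$ when all hints are known. A comparison is now informative only if $|y_u-y_v|\le 2K$.

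The informative comparisons near an element form the following tree. The children of each vertex have displacements $D_j$ (differences of hints) that form a Poisson process of rate one on $[-2K,2K]$. Each vertex has an independent uniform offset in $[-K,K]$. The edge from a vertex with offset $X$ to its child $j$ is labeled by whether $X>D_j+X_j$.

Let $\mathcal F_r$ be the $\sigma$-field of the tree, displacements and labels down to depth $r$. Let $\mathcal W_r$ contain these data at all depths, together with the offsets at depths $\ge r$. The \emph{free} and \emph{wired} posteriors are the conditional distribution functions $F$ of the root offset $X$ given $\bigvee_r\mathcal F_r$ and $\bigcap_r\mathcal W_r$, respectively. Appendix~\ref{app:tree} shows that each has a log-concave density that obeys the belief propagation equation (compare~\cite{cantwell})
\begin{equation}\label{eq:bp}
f(x)\propto\one[|x|\le K]\prod_j\psi_j(x),\qquad
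\psi_j(x)=\begin{cases}F_j(x-D_j)&\text{if }X>D_j+X_j,\\ 1-F_j(x-D_j)&\text{otherwise.}\end{cases}
\end{equation}
Here the pairs $(X_j,F_j)$ are independent copies of $(X,F)$, and they are independent of $X$ and the $D_j$.

Let $(\tilde X,\tilde F)$ be another independent copy. Given $F$ and $\tilde F$, let $G$ and $g$ be the distribution function and density of $Z=X-\tilde X$. Define
\[
\Phi_\phi=\E\int\phi(G(z))\,dz ,
\]
with a superscript f or w for the free or wired case. Appendix~\ref{app:tree} also shows that
\begin{equation}\label{eq:sandwich}
\Phi^{\rm w}_\phi\le\liminf_n d\,R^K_\phi(m)\le\limsup_n d\,R^K_\phi(m)\le\Phi^{\rm f}_\phi .
\end{equation}

\thm{1} For both the free and the wired posterior,
\[
2-O(K^{-1/2})\le\Phi_H\le2,\qquad
0.392\le\frac{\Phi_\opt}{\Phi_H}\le\frac12,\qquad
0.588\le\frac{\Phi_\rand}{\Phi_H}\le\frac23 .
\]

\prf \emph{The sum rule.} Let $a$ be the mean of $f$. Integration by parts gives
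\begin{equation}\label{eq:parts}
1=B-\int_{-K}^K(x-a)f'(x)\,dx,\qquad B=(K-a)f(K)+(K+a)f(-K)\ge0 .
\end{equation}
By Eq.~\eqref{eq:bp}, $f'$ is a sum with one term for each child. The Mecke formula for Poisson processes evaluates the expected sum by adding one child, with data $(D,\tilde X,\tilde F)$, and integrating over $D$.

Write $f$ for the density before this child is added. Given $F$, $\tilde F$ and $D$, the outcome $Z>D$ has probability $1-G(D)$. It produces the density $f(x)\tilde F(x-D)/(1-G(D))$, with mean $a_+=\E[X\mid Z>D]$. The probability cancels the normalization, so this outcome contributes $-\int(x-a_+)f(x)\tilde f(x-D)\,dx$ to the last term of Eq.~\eqref{eq:parts}. The opposite outcome contributes $+\int(x-a_-)f(x)\tilde f(x-D)\,dx$, where $a_-=\E[X\mid Z<D]$. Each contribution is at most $2Kg(D)$ in absolute value, which justifies the use of the formula. Their sum is $(a_+-a_-)g(D)$, so
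\[
1-\E B=\E\int g(D)\big(\E[X\mid Z>D]-\E[X\mid Z<D]\big)\,dD ,
\]
where the inner expectations are conditional on $F$ and $\tilde F$.

Exchanging the two copies and replacing $D$ by $-D$ gives the same identity with $-\tilde X$ in place of $X$. Adding the two identities gives
\[
2(1-\E B)=\E\int g(D)\big(\E[Z-D\mid Z>D]+\E[D-Z\mid Z<D]\big)\,dD .
\]
We now use a known identity for the mean residual life~\cite{asadi}, which follows from Fubini's theorem:
\[
\int\frac{g(D)}{1-G(D)}\int_D^\infty(1-G(z))\,dz\,dD=-\int(1-G(z))\ln(1-G(z))\,dz .
\]
The other term similarly equals $-\int G\ln G$. We obtain the sum rule
\begin{equation}\label{eq:sumrule}
\Phi_H=2(1-\E B)\le 2 .
\end{equation}

\emph{The ratios.} The density $g$ is a convolution of log-concave densities, so it is log-concave. Hence $I=g\circ G^{-1}$ is positive and concave on $(0,1)$, since $I'=(\ln g)'\circ G^{-1}$. Substituting $u=G(z)$ gives
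\[
\int\phi(G(z))\,dz=\int_0^{1/2}\phi(u)W(u)\,du,\qquad W(u)=\frac1{I(u)}+\frac1{I(1-u)} .
\]
The function $W$ is convex and symmetric about $1/2$, so it is nonincreasing on $(0,1/2]$. Concavity of $I$ also makes $uW(u)$ nondecreasing.

Both $\phi_\opt/H$ and $\phi_\rand/H$ are nondecreasing on $(0,1/2]$. For the first, this follows from concavity of $H$. For the second, note that
\[
\frac{H(u)}{u(1-u)}=\sum_{i\ge0}\frac{u^i+(1-u)^i}{i+1}
\]
is convex and symmetric. Chebyshev's integral inequality, with the weights $H(u)/u$ and $H(u)$ respectively, now gives
\[
\frac{\int_0^{1/2}\phi(u)\,du/u}{\int_0^{1/2}H(u)\,du/u}
\le\frac{\int\phi(G)}{\int H(G)}\le
\frac{\int_0^{1/2}\phi(u)\,du}{\int_0^{1/2}H(u)\,du}.
\]
The outer denominators are $\ln2+\pi^2/12-(\ln 2)^2/2=1.27538\ldots$ and $1/4$. The outer numerators are $1/2$ and $1/8$ for $\phi_\opt$, and $3/4$ and $1/6$ for $\phi_\rand$. This proves the bounds on both ratios.

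\emph{The boundary term.} Let $\sigma=\int|x-a|f(x)\,dx$, and let $Z'$ be a conditionally independent copy of $Z$. By Jensen's inequality, $\sigma\le\E[\,|Z-Z'|\mid F,\tilde F]=\int2G(1-G)$. Thus $\E\sigma\le\Phi_\rand\le 4/3$.

A log-concave density on $\R$ with mean $a$ satisfies $\max f\le e f(a)$~\cite{fradelizi}. Hence $f\ge f(K)/e$ on $[a,K]$. With $v=K-a$, this gives $vf(K)\le e$ and $v^2f(K)\le2e\sigma$, so
\[
vf(K)\le e\,\one[v\le\sqrt K]+2e\sigma/\sqrt K .
\]
Since $X$ is uniform,
\[
\P(v\le\sqrt K)\le\P(X\ge K-2\sqrt K)+\P(|X-a|>\sqrt K)\le(1+\E\sigma)/\sqrt K .
\]
The same argument applies at $-K$. Therefore $\E B=O(K^{-1/2})$, and Eq.~\eqref{eq:sumrule} completes the proof.\done

\thm{2} There are constants $c_\opt\in[0.392,1/2]$ and $c_\rand\in[0.588,2/3]$ such that, along every sequence satisfying Eq.~\eqref{eq:regime},
\[
R_H(m)=(1+o(1))\frac nm,\qquad R_\opt(m)=(c_\opt+o(1))\frac nm,\qquad R_\rand(m)=(c_\rand+o(1))\frac nm .
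\]

\prf \emph{A rough ranking.} Among $m+1$ samples, call $i\to j$ exceptional if $h_i\ge h_j$ after that sample is deleted. The deletion does not change the layer of any element below $j$. An exceptional sample is therefore the unique sample into $j$ whose tail has maximal layer, and there are at most $n$ of them. By exchangeability, sorting the elements by their layers misorders an expected fraction at most $n/m$ of all pairs.

Let $\hat r_u$ be the resulting ranks and $r_u$ the true ranks. The total displacement of a permutation is at most twice its number of inversions~\cite{diaconis}, so $\E\sum_u|\hat r_u-r_u|\le n^3/m$.

\emph{The hints carry little information.} Let $\mathcal D_m$ denote the first $m$ samples. Let $S$ record the number of positions in each unit interval. Since $d=o(n)$, its entropy is at most $\ln\binom{n+\lceil d\rceil}{n}=o(n)$. Let $\hat x_u$ be the integer part of the $\hat r_u$-th smallest position, which is a function of $(\mathcal D_m,S)$. The order statistics are independent of the ranks and the samples, and their mean spacing is $d/(n+1)$. Hence
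\[
\E\sum_u|x_u-\hat x_u|\le n+\frac d{n+1}\cdot\frac{n^3}m\le3n .
\]
The differential entropy of $y_u-\hat x_u$ is at most its cross-entropy against the density $e^{-(|z|-K)_+/\sqrt K}/(2K+2\sqrt K)$. This is at most $\ln(2K)+(1+\E|x_u-\hat x_u|)/\sqrt K$. Given the positions, the hints are independent of the samples and have differential entropy $n\ln(2K)$. Conditioning on $S$ and adding its entropy, we bound the mutual information by
\begin{equation}\label{eq:info}
\mathcal I(x;y\mid\mathcal D_m)\le4n/\sqrt K+o(n).
\end{equation}

\emph{Little information means little change.} Let $q$ and $q'$ be the posteriors of a label under nested $\sigma$-fields, with $q'$ for the larger one. Let $\kappa$ be the relative entropy of Bernoulli$(q')$ with respect to Bernoulli$(q)$. Then $\Delta:=\E H(q)-\E H(q')=\E\kappa$. The Hellinger bound $|\sqrt q-\sqrt{q'}|\le\sqrt\kappa$ holds also for $1-q$ and $1-q'$, and gives $|q-q'|\le2\sqrt{\kappa\,\phi_\opt(q')}+\kappa$. Since $\phi_\opt$ and $\phi_\rand$ are $2$-Lipschitz, all three losses satisfy
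\begin{equation}\label{eq:stable}
0\le\E\phi(q)-\E\phi(q')\le4\sqrt{\Delta\,\E\phi_\opt(q')}+2\Delta .
\end{equation}
Apply this on two independent trees to the label $\one[Z<D]$, with an observed $D$ uniform on $[-2K,2K]$, and multiply by $4K$. Theorem 1 then gives $\Phi^{\rm f}_\phi-\Phi^{\rm w}_\phi=O(K^{-1/4})$.

\emph{Removing the hints.} Let $\gamma=K^{-1/8}$ and $m'=\lceil(1+\gamma)m\rceil$. Keep the positions and hints fixed while adding samples. The chain rule and data processing give
\[
\sum_{l=m}^{m'-1}\big[R_H(l)-R_H^K(l)\big]=\mathcal I(\mathcal D_{m'};y\mid\mathcal D_m)\le\mathcal I(x;y\mid\mathcal D_m).
\]
By Eq.~\eqref{eq:info}, for large $n$ some $l$ in this range has $R_H(l)-R^K_H(l)=O(K^{-3/8})/d$. Also $R^K_\opt(l)\le R^K_\opt(m)=O(1/d)$, by Eq.~\eqref{eq:sandwich} and Theorem 1. Equation~\eqref{eq:stable} and monotonicity now give
\[
R_\phi(m')\le R_\phi(l)\le R_\phi^K(m)+O(K^{-3/16})/d .
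\]
Apply this with $\lfloor m/(1+\gamma)\rfloor$ in place of $m$. For a lower bound, use $R_\phi\ge R^K_\phi$. By Eq.~\eqref{eq:sandwich},
\[
\Phi^{\rm w}_\phi\le\liminf_n\frac{2m}nR_\phi(m)\le\limsup_n\frac{2m}nR_\phi(m)\le\Phi^{\rm w}_\phi+O(K^{-1/8}).
\]
The middle terms do not depend on $K$, and the outer terms do not depend on the sequence. Letting $K\to\infty$ shows that the limit exists and is the same for every sequence. Theorem 1 gives the stated constants.\done

\textbf{Discussion:} For a target error $\epsilon$ with $1/n\ll\epsilon\ll1$, the critical training fraction is $m/n^2=(c_\opt+o(1))/(n\epsilon)$. The approximation in~\cite{geneft} instead predicts the error $\frac13(1-1/b)^m$, with $b=\log_2n!$. This is too large when $n\ll m\ll n\ln n$, and too small when, for example, $m=n^{3/2}$. We therefore measure the inductive gap against Theorem 2.

\section{Layered Representations: A Lower Bound on the Inductive Gap}
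\label{sec:dynamics}

In this section, we bound the error of the trained network. Theorem 3 identifies the final representation, Theorem 4 counts the misordered pairs in a layered graph, and Theorem 5 combines the two.

Call a score vector \emph{feasible} if $s_j-s_i\ge1$ for every training edge $i\to j$. Call it \emph{tight} if, in addition, no single nonzero coordinate can be moved toward zero without losing feasibility. The feasible vector $\s^*$ of least Euclidean norm, which is the maximum-margin solution, is tight.

\thm{3} Fix a nonempty training set, $k\ge1$ and $\eta_{\rm enc},\eta_{\rm dec}>0$. For Lebesgue-almost every initialization of Eq.~\eqref{eq:flow}, $\s(t)/|\s(t)|\to\s^*/|\s^*|$. Moreover, if $\s$ is any tight vector and $A=\{j:s_j>0\}$, then for each $j\in A$ the layer of $j$ in the training graph induced on $A$ is $\lceil s_j\rceil$.

\prf The first claim follows from known results on implicit bias~\cite{soudry,lyu}, as shown in Appendix~\ref{app:flow}. For the second, let $j\in A$. Since $s_j$ cannot be decreased, $j$ has an incoming edge and $s_j=1+\max_{i\to j}s_i$. If no such $i$ lies in $A$, then $0<s_j\le1$. Otherwise $\lceil s_j\rceil=1+\max\{\lceil s_i\rceil: i\to j,\ i\in A\}$. This is the recursion for the layers.\done

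In the particle language of~\cite{geneft}, each repon with a positive score rests against its highest lower neighbor. Once $A$ is given, its layer makes no use of its comparisons with larger elements. To measure the cost, define
\[
c_0=1-\frac3{2e}+\frac34\big(1-e^{-1/e}\big)=0.67903\ldots
\]

\thm{4} Let $p\to0$ and $np\to\infty$. For $N\le n$, form a graph on $\{1,\dots,N\}$ by including each edge $i\to j$ with $i<j$ independently with probability $1-e^{-p}$. For each $\epsilon>0$ there is $c>0$ such that, for large $n$ and all $N\le n$, with probability at least $1-e^{-cn}$,
\[
p\,\#\{i<j:h_i>h_j\}\ge c_0N-\epsilon n,\qquad p\,\#\{i<j:h_i\ge h_j\}\le N+\epsilon n .
\]

\prf Let $\Lambda_h(j)=p\,\#\{i\le j:h_i\ge h\}$ for $h\ge1$, and let $\Lambda_0=\infty$. Given the earlier layers, $h_j\le h$ has probability $e^{-\Lambda_h(j-1)}$. We may thus generate the layers from independent mean-one exponentials $U_j$ by the rule
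\begin{equation}\label{eq:rule}
\Lambda_{h_j}(j-1)<U_j\le\Lambda_{h_j-1}(j-1).
\end{equation}
The two quantities in the theorem are $\sum_j\Lambda_{h_j+1}(j-1)$ and $\sum_j\Lambda_{h_j}(j-1)$. The second is at most $\sum_{j\le N}U_j$, so its bound follows from Chernoff's inequality.

For the first, we may assume $N\ge\epsilon n$. Put $\delta=1/e$ and $\beta=1-e^{-\delta}$. Fix $T\ge2$ and $0<\zeta<1/2$. Call the state at step $j$ \emph{thin} if
\begin{equation}\label{eq:thin}
\Lambda_{h+1}(j)\ge\lambda-\delta+\beta e^{-\lambda}-\zeta,\qquad\lambda=\min(\Lambda_h(j),T),\qquad\text{for all }h\ge0 .
\end{equation}
Appendix~\ref{app:front} proves, by comparison with a traveling front, that all but $\zeta N$ of the states are thin, except with probability $e^{-\Omega(N)}$.

Condition on a past for which the state at step $j-1$ is thin. Apply Eq.~\eqref{eq:thin} to the last $h$ with $\Lambda_h\ge T$. It shows that one of the values $\Lambda_h$, which we call $T'$, lies in $[T-1,T)$. On the event $U_j\le T'$, write $Y_+,Y,Y_-$ for $\Lambda_{h_j-1},\Lambda_{h_j},\Lambda_{h_j+1}$. All three are below $T$, so two applications of Eq.~\eqref{eq:thin} give
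\[
Y_-=\frac{Y+Y_+}2-\frac{Y_+-Y}2-(Y-Y_-)\ge\frac{Y+Y_+}2-\frac32(\delta+\zeta)+\beta\Big(e^{-Y}+\frac12e^{-Y_+}\Big).
\]
Given $h_j$, the variable $U_j$ is an exponential restricted to $(Y,Y_+]$. Its mean is at most $(Y+Y_+)/2$, and the mean of $e^{-U_j}$ is exactly $(e^{-Y}+e^{-Y_+})/2$. Also $e^{-Y}+\frac12e^{-Y_+}\ge\frac34(e^{-Y}+e^{-Y_+})$. Therefore
\[
Y_-\ge\E\Big[U_j-\frac32\delta+\frac32\beta e^{-U_j}\,\Big|\,h_j\Big]-\frac32\zeta .
\]
The event $U_j\le T'$ is determined by $h_j$, and the expression in brackets is positive when $U_j\ge1$. Hence the conditional mean of $\min(\Lambda_{h_j+1}(j-1),T)$ is at least
\[
\int_0^{T-1}\Big(u-\frac32\delta+\frac32\beta e^{-u}\Big)e^{-u}\,du-\frac32\zeta .
\]
This tends to $1-\frac32\delta+\frac34\beta=c_0$ as $T\to\infty$ and $\zeta\to0$. Choose $T$ and $\zeta$ so that $(1-\zeta)$ times this bound is at least $c_0-\epsilon/2$. Azuma's inequality for the truncated variables, which lie in $[0,T]$, completes the proof.\done

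\thm{5} Assume Eq.~\eqref{eq:regime} and fix $\epsilon>0$. With probability $1-e^{-\Omega(n)}$ over the training set, the following holds. For every embedding dimension $k$, all $\eta_{\rm enc},\eta_{\rm dec}>0$ and Lebesgue-almost every initialization, the flow in Eq.~\eqref{eq:flow} satisfies
\[
(c_0-\epsilon)\frac nm\le\liminf_{t\to\infty}\err(\s(t))\le\limsup_{t\to\infty}\err(\s(t))\le(1+\epsilon)\frac nm .
\]
The same bounds hold for the error of every tight vector, however its ties are resolved.

\prf Number the elements in their true order, and put $p=m/\binom n2$. Then $p\to0$ and $np\to\infty$. Replace $m$ by a Poisson number of samples with mean $m$, which gives the graph of Theorem 4. This number equals $m$ with probability $\Omega(1/n)$, so failure probabilities $e^{-\Omega(n)}$ carry back to the original model.

The set of positive scores depends on the whole graph, so we first show that it has few possible values. For a set $A$, let $Q(A)=\#\{i<j:i\in A,\ j\notin A\}$. Call $A$ \emph{closed} if no edge leaves it. This has probability $e^{-pQ(A)}$. Except with probability $(2/e)^n$, every closed set therefore belongs to the deterministic family
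\[
\mathcal A=\{A:Q(A)\le n/p\}.
\]
If $l$ members of $A$ lie outside the top $|A|$ elements, then $l$ of those top elements lie outside $A$, and $Q(A)\ge l^2$. Each $A\in\mathcal A$ thus differs from a final segment in at most $2\sqrt{n/p}=o(n)$ elements. It follows that $|\mathcal A|=e^{o(n)}$.

Union bounds over $\mathcal A$ and $\mathcal A^2$ now give the following, with probability $1-e^{-\Omega(n)}$.
\begin{enumerate}
\item Every closed set $A$ has $pQ(A)\le\epsilon n$.
\item If $A,A'\in\mathcal A$ and $A'\setminus A$ contains no edge, then $p\binom{|A'\setminus A|}2\le\epsilon n$.
\item For every $A\in\mathcal A$, the bounds of Theorem 4 hold for the graph induced on $A$. They also hold for the graph induced on its complement, with the order and the edges reversed.
\end{enumerate}
For the third item, note that the graph induced on a fixed set has exactly the law in Theorem 4.

Let $\s$ be tight. The sets $A=\{s_j>0\}$ and $A'=\{s_j\ge0\}$ are closed. Their difference contains no edge, so it has $o(n)$ elements by item 2. Apply Theorem 3 to $\s$ on $A$, and to $-\s$ on the complement of $A'$ in the reversed graph. A strict inequality between layers implies the same strict inequality between the corresponding scores, so item 3 gives
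\[
p\,\#\{i<j:s_i>s_j\}\ge c_0n-2\epsilon n-o(n).
\]
Conversely, consider a pair $i<j$ with $s_i\ge s_j$. If both scores are positive or both are negative, the pair is counted by the upper bound in item 3. If both are zero, it is counted in item 2. Otherwise it is counted by $Q(A)$ or $Q(A')$. Hence
\[
p\,\#\{i<j:s_i\ge s_j\}\le n+5\epsilon n .
\]
Dividing by $p\binom n2=m$ and rescaling $\epsilon$ proves the claim for tight vectors. By Theorem 3, every strict inequality between coordinates of $\s^*$ holds for $\s(t)$ at all large times. This proves the claim for the flow.\done

\textbf{Discussion:} Since $0.5/0.74<c_0$, the optimal learner with $0.74\,m$ samples has asymptotically smaller expected error than the fully trained network with $m$ samples. No choice of the two learning rates changes this, because they do not affect $\s^*$.

Since $c_\rand\le2/3<c_0$, at least part of the gap is due to training. To see this, take $k=1$ and $\w=1$, and draw independent Gaussian embeddings conditioned on ordering every training pair correctly. This is the guess-and-check learner of~\cite{chiang} in the same architecture. It returns a uniformly random consistent order, so it generalizes better than the limit of gradient flow. Such an order can also be sampled in expected polynomial time~\cite{huber}.

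Changing the norm does not remove the lower bound. For $1\le\rho<\infty$, every feasible vector of least $\ell_\rho$ norm is tight, and so is covered by Theorem 5.

\section{Conclusion}
\label{sec:conclusion}

For random noiseless comparisons with $n\ll m\ll n^2$, we have found the leading term of the optimal cross-entropy for greater-than, and placed the optimal error coefficient between $0.392$ and $1/2$. A bias-free linear decoder trained to convergence by unregularized gradient flow needs more than $35\%$ additional data to match the optimal error. It is also beaten by a random model of its own architecture that fits the data. Building the right structure into a network therefore need not close its inductive gap.

We have not found the exact error coefficients, and the results are asymptotic, so they give no numerical guarantee at the size $n=30$ used in~\cite{geneft}. Theorem 5 does not cover early stopping, positive weight decay, adaptive optimizers, a trainable bias or hidden layers. How much of the gap these can recover remains open.

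\appendix

\section{Derivation of Eqs.~\eqref{eq:bp} and~\eqref{eq:sandwich}}
\label{app:tree}

\textbf{Limits on the tree.} Let $F^{(r)}$ be the posterior of the root offset given $\mathcal F_r$, or given $\mathcal W_r$. For $r=0$, it is uniform or a point mass, respectively. The subtrees of the children are independent, so Bayes' rule gives Eq.~\eqref{eq:bp} with $F^{(r+1)}$ on the left and $F_j^{(r)}$ on the right. The distribution and survival functions of a log-concave law, including a point mass, are log-concave. By induction, $F^{(r)}$ has a log-concave density for $r\ge1$.

Forward or backward martingale convergence gives $F^{(r)}\to F$ weakly, almost surely. The field $\mathcal W_1$ contains both limiting fields, and given $\mathcal W_1$ the root offset is uniform on an interval of positive length. Hence $F$ is absolutely continuous, and the convergence is uniform. Almost surely $0<F_j(X_j)<1$, so the continuous function $\prod_j\psi_j$ is positive at $X$ and has positive integral. We can therefore pass to the limit in the recursion, including its normalization. This proves Eq.~\eqref{eq:bp} and the log-concavity of $f$. By bounded convergence, the depth-$r$ versions $\Phi^{(r)}_\phi$ tend to $\Phi_\phi$.

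\textbf{Transfer to finite $n$.} Given the hints and the sampled pairs, but not their labels, the positions are independent and uniform on the intervals $[y_u-K,y_u+K]\cap[0,d]$. Call a pair \emph{close} if its hints differ by at most $2K$. The label of any other pair is determined by the hints.

The density of a hint is at most $1/d$, with equality on $[K,d-K]$. The test pair $(u,v)$ is thus close with probability $(4K+o(1))/d$. Condition on this event and fix $r\ge1$. Up to $o(1)$ in total variation, $y_v-y_u$ is uniform on $[-2K,2K]$, and both hints are farther than $(2r+2)K$ from the ends of $[0,d]$.

Explore the close training pairs to depth $r$ from $u$ and $v$. Since $n/d\to\infty$, a nearby interval of fixed length $z$ contains $(z+o(1))n/d$ hints, in probability. Each unordered pair is selected with probability $1/\binom n2$ in each of $m$ draws. The children of an explored element therefore converge to a Poisson process of rate $\lim (n/d)\,m/\binom n2=1$. The number of explored elements is bounded in probability, and each new endpoint is chosen from order $n/d$ candidates. Thus, with probability $1-o(1)$, no element is met twice. The two neighborhoods, with their displacements and offsets, converge in total variation to independent copies of the depth-$r$ tree, independent of $y_v-y_u$.

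Discarding all labels outside the two trees gives independent free posteriors at the roots, and can only increase the loss. Revealing all positions except those at depth less than $r$ gives independent wired posteriors, and can only decrease it. In either case the posterior probability of $u\prec v$ is $G(y_v-y_u)$. Since $\phi$ is bounded, the expected loss is
\[
\frac{4K+o(1)}d\Big(\frac{\Phi^{(r)}_\phi}{4K}+o(1)\Big).
\]
Letting $n\to\infty$ and then $r\to\infty$ proves Eq.~\eqref{eq:sandwich}.

\section{Convergence of the Gradient Flow}
\label{app:flow}

Divide $\Emb$ by $\sqrt{\eta_{\rm enc}}$ and $\w$ by $\sqrt{\eta_{\rm dec}}$. Equation~\eqref{eq:flow} becomes the ordinary gradient flow of $\theta=(\Emb,\w)$, with $\s=\mu\Emb\w$ and $\mu=\sqrt{\eta_{\rm enc}\eta_{\rm dec}}$. The quantity $|\w|^2-\|\Emb\|_F^2$ is conserved. For a sample $\nu=(i\to j)$, write $z_\nu=s_j-s_i=\mathbf a_\nu\cdot\s$. Let $\g=\nabla_\s\ell=-\sum_\nu\mathbf a_\nu/(1+e^{z_\nu})$.

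\textbf{The loss falls below $\ln2$.} Suppose that $\ell\ge\ln2$ at all times. The vector $\mathbf r$ of true ranks is feasible, so
\[
-\g\cdot\mathbf r\ge\sum_\nu(1+e^{z_\nu})^{-1}\ge1-2^{-1/m}.
\]
Thus $|\g|$ is bounded away from zero. Since $d\ell/dt\le-\mu^2|\w|^2|\g|^2$, the function $|\w(t)|^2$ is integrable. Its derivative is $2\sum_\nu z_\nu/(1+e^{z_\nu})\le2m$, so $\w\to0$. By the conservation law, the trajectory is bounded. A bounded gradient trajectory of an analytic function converges to a critical point, by \L ojasiewicz's theorem.

At a critical point with $\w=0$, the Hessian form in the direction $(\Emb_1,\w_1)$ is $2\mu\,\g^T\Emb_1\w_1$ plus a term that depends only on $\w_1$. As $\g\ne0$, the Hessian has a negative eigenvalue. The initializations whose gradient flow converges to a critical point with such an eigenvalue have Lebesgue measure zero~\cite{bah}. Hence almost every trajectory reaches $\ell<\ln2$.

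\textbf{The limiting direction.} We use the following theorem of Lyu and Li~\cite{lyu}. Suppose that a smooth, positively homogeneous model is trained by gradient flow on the logistic loss, and that the total loss is below $\ln2$ at some time. Then every limit point of $\theta/|\theta|$ is a positive multiple of a Karush--Kuhn--Tucker point of the problem of minimizing $|\theta|^2/2$ subject to $z_\nu\ge1$ for all $\nu$.

At such a point, $\Emb=\mu\sum_\nu\alpha_\nu\mathbf a_\nu\w^T$, with $\alpha_\nu\ge0$ and $\alpha_\nu(z_\nu-1)=0$. Hence $\s=\mu^2|\w|^2\sum_\nu\alpha_\nu\mathbf a_\nu$. These are the optimality conditions for the strictly convex problem that defines $\s^*$, so $\s=\s^*$. All limit points therefore give the same direction of the scores.

\section{Derivation of Eq.~\eqref{eq:thin}}
\label{app:front}

\textbf{The reference front.} For $x\ge0$, define
\[
M_1(x)=x,\qquad M_{r+1}(x)=\int_0^x\big(1-e^{-M_r(z)}\big)\,dz ,
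\]
and set $M_r=0$ for $x<0$. This recursion also describes longest paths in the continuum cascade model~\cite{itoh}. Each $M_r$ is a $1$-Lipschitz increasing bijection of $[0,\infty)$, and $M_{r+1}\le M_r$.

Consider a population in which every individual has children at the times of a rate-one Poisson process. Let $\tau_r$ be the first birth time in generation $r$, with $\tau_0=0$. Induction gives $\P(\tau_r>x)=e^{-M_r(x)}$, so $x-M_{r+1}(x)\to\E\tau_r$ as $x\to\infty$. Kingman's theorem~\cite{kingman} gives $\tau_r/r\to1/e$ almost surely. Since $\tau_r$ is at most a sum of $r$ independent exponentials, the means also converge. Thus the numbers
\[
\delta_r=\lim_{x\to\infty}\big(M_r(x)-M_{r+1}(x)\big)=\E\tau_r-\E\tau_{r-1}
\]
have averages that tend to $1/e$. Put $\chi_r=M_{r+1}\circ M_r^{-1}$.

\textbf{Comparison.} Let $V_1,\dots,V_{r+1}$ be nonnegative functions on $[0,L]$, where $V_1$ is $1$-Lipschitz and $V_{i+1}'=1-e^{-V_i}$. We claim that
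\begin{equation}\label{eq:compare}
0\le\lambda\le\min\big(V_r(L),M_r(L)\big)\quad\Longrightarrow\quad V_{r+1}(L)\ge\chi_r(\lambda).
\end{equation}
The proof adapts the single-crossing argument of Kolmogorov, Petrovskii and Piskunov~\cite{kpp}. Choose $x_0\in[0,L]$ with $M_r(L-x_0)=\lambda$. On $[x_0,L]$, put $P_i(x)=V_i(x)-M_i(x-x_0)$, so that $P_i(x_0)\ge0$.

Each $P_i$ stays negative once it is negative. This holds for $P_1$, which is nonincreasing. If it holds for $P_i$, then $P_{i+1}'$, which has the sign of $P_i$, is first nonnegative and then negative, so it holds for $P_{i+1}$. Since $P_r(L)\ge0$, we have $P_r\ge0$ throughout. Hence $P_{r+1}(L)\ge0$, which is Eq.~\eqref{eq:compare}.

\textbf{An explicit bound.} Taking $V_i=M_{i+1}$ shows that $\chi_{r+1}\ge\chi_r$. Since $\delta_r=\lim_{\lambda\to\infty}(\lambda-\chi_r(\lambda))$, the sequence $\delta_r$ is nonincreasing, and so $\delta_r\downarrow1/e$.

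The slope of $M_{r+1}$ at height $\lambda$ is $1-\exp(-\chi_r^{-1}(\lambda))$. This is nonincreasing in $r$ and is at most the slope of $M_1$. Therefore $M_{r+1}^{-1}-M_r^{-1}$ is nondecreasing. Its limit is $\delta_r$, so $M_r(x)\le M_{r+1}(x+\delta_r)$ for all $x$.

Let $r\ge2$, $\lambda=M_r(x)$ and $\bar\delta=\delta_{r-1}\ge\delta_r$. Then $M_{r+1}(x)\ge M_r(x-\bar\delta)$. For $z\ge0$, we also have $M_{r-1}(x-\bar\delta+z)\le M_r(x+z)\le\lambda+z$. Consequently
\begin{equation}\label{eq:explicit}
\lambda-\chi_r(\lambda)\le M_r(x)-M_r(x-\bar\delta)\le\int_0^{\bar\delta}\big(1-e^{-\lambda-z}\big)\,dz=\bar\delta-(1-e^{-\bar\delta})e^{-\lambda}.
\end{equation}
Fix $r$ with $\delta_{r-1}\le\delta+\zeta/2$. The right side is then at most $\delta-\beta e^{-\lambda}+\zeta/2$. Also fix $L$ with $M_r(L)\ge T$.

\textbf{Regular blocks.} Extend $(U_i)$ to an infinite sequence, and divide the indices into blocks of length $\omega=\lceil L/p\rceil$. For a small fixed $\xi>0$, call a block \emph{regular} if
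\[
p\,\Big|\sum_{i\in J}\big(\one[U_i\le v(i)]-1+e^{-v(i)}\big)\Big|\le\xi
\]
for every subinterval $J$ of the block and every nondecreasing function $v\ge0$.

A block is irregular with probability at most $Ce^{-c/p}$, where $C$ and $c$ depend only on $L$ and $\xi$. To see this, plot the points $(i,1-e^{-U_i})$, whose heights are independent and uniform, and divide their rectangle into an $l\times l$ grid. The region above $J$ and below the monotone curve $1-e^{-v}$ lies between two unions of cells that differ by $O(l)$ cells. Choose $l$ much larger than $L/\xi$, and apply Hoeffding's inequality to each of the $2^{l^2}$ unions.

There are $R=\lceil N/\omega\rceil$ independent blocks, and $R\to\infty$. More than $\zeta R/4$ of them are irregular with probability at most $2^R(Ce^{-c/p})^{\zeta R/4}=e^{-\Omega(N)}$. It remains to show that the state at step $j$ is thin whenever the block of $j$ and the preceding block are regular.

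\textbf{Regularity implies thinness.} By Eq.~\eqref{eq:rule},
\[
\Lambda_{h+1}(i)-\Lambda_{h+1}(i-1)=p\,\one[U_i\le\Lambda_h(i-1)].
\]
Rescale the steps $j-\omega,\dots,j$ to the interval $[0,L']$, where $L'=p\omega\in[L,L+p]$, and interpolate linearly. For $h\ge1$, the resulting functions $\tilde\Lambda_h$ are nondecreasing and $1$-Lipschitz. Regularity gives, for small $p$,
\[
\Big|\tilde\Lambda_{h+1}(x)-\tilde\Lambda_{h+1}(0)-\int_0^x\big(1-e^{-\tilde\Lambda_h}\big)\Big|\le3\xi\qquad(h\ge1,\ 0\le x\le L').
\]
For $h\ge r$, set $V_1=\tilde\Lambda_{h-r+1}$, and solve $V_{i+1}'=1-e^{-V_i}$ with $V_{i+1}(0)=\tilde\Lambda_{h-r+i+1}(0)$. Induction gives
\[
\|V_i-\tilde\Lambda_{h-r+i}\|_\infty\le3\xi(L+2)^r\qquad(i\le r+1).
\]
Choose $\xi$ to make this at most $\zeta/4$. Apply Eqs.~\eqref{eq:compare} and~\eqref{eq:explicit} on $[0,L']$, with $\lambda=\min(V_r(L'),T)$. The map $\lambda\mapsto\lambda+\beta e^{-\lambda}$ is $1$-Lipschitz, so replacing $V_r$ and $V_{r+1}$ by $\tilde\Lambda_h$ and $\tilde\Lambda_{h+1}$ costs at most $\zeta/2$. This proves Eq.~\eqref{eq:thin} for $h\ge r$.

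For $h<r$, use the same construction with $V_1=\tilde\Lambda_1\ge M_1$. Then $V_r\ge M_r$, so $\Lambda_{h+1}(j)\ge\Lambda_r(j)\ge T-\zeta/4$. Since $\beta\le\delta$, this also implies Eq.~\eqref{eq:thin}.

\end{document}
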